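\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\dt}{\mathrm{dt}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\F}{\mathbb{F}_2}

\title{Interpretable Classifiers with an Excluded Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A boolean classifier whose decisions all have explanations of size at most $k$
has a decision tree of depth $k^2$, and the nested $k$-DNFs of Cooper, Bousdira
and Carbonnel can require this depth. We ask which families of models can have
such an advantage over trees. Suppose that some fixed function $g$ cannot be
obtained from the classifier by fixing, merging and negating features. We prove
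that if the classifier is monotone, then it has a tree of depth $O(k)$, with a
constant that depends only on $g$. For arbitrary classifiers we obtain depth
$O(k^{3/2})$. This drops to $k^{1+o(1)}$ in every family that is closed under
these operations and has VC-dimension subexponential in the number of features.
Neither monotonicity nor the condition on VC-dimension can simply be removed: for
a suitable $g$ and some $\delta>0$, we construct classifiers that exclude $g$ and
require depth $k^{1+\delta}$.
\end{abstract}

\section{Introduction}

An abductive explanation (AXp) of a decision is a minimal set of feature values
that forces it. Cooper, Bousdira and Carbonnel~\cite{CBC} call a classifier
\emph{$k$-AXp-interpretable} when every decision has such an explanation of size
at most $k$. Decision trees of depth $k$ have this property, and the aim
of~\cite{CBC} is to find families of models that can compete with them.

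Two facts stand out about the proposed alternative, nested $k$-DNFs. Some of them
require trees of depth $k^2$, which is the largest gap possible~\cite{BdW}. They
also express every function of $k$ variables. We show that the two phenomena are
linked. A family that is closed under fixing, merging and negating features
cannot have a quadratic advantage over trees unless it contains every boolean
function. For its monotone members, any unbounded advantage already forces this.
Throughout, the comparison is between the size of explanations and the depth of
an exactly equivalent tree.

These three operations generate the \emph{projections} of Skyum and
Valiant~\cite{SV}, and the least $k$ for which a function is $k$-AXp-interpretable
is its certificate complexity. Depth is known to be linear in certificate
complexity under algebraic hypotheses, such as bounded degree~\cite{Mid} or
bounded nondeterministic degree~\cite{dW}. Recent work bounds depth in terms of
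rational degree~\cite{KKWY}, and in terms of block sensitivity or degree for
functions of bounded alternation~\cite{CPS}. We are not aware of earlier bounds
that assume only an excluded projection. The statement for monotone classifiers
has the shape of the grid theorem for graphs~\cite{RS}: excluding any one pattern
forces a good tree representation.

After the definitions of Section~\ref{sec:prel}, we show in
Section~\ref{sec:load} that large depth yields a restriction whose explanations
can be spread thinly over the features. Section~\ref{sec:mono} proves the linear
bound for monotone classifiers with an excluded projection.
Section~\ref{sec:general} treats arbitrary classifiers: an excluded projection
gives depth $O(k^{3/2})$, and subexponential VC-dimension of the projections gives
depth $k^{1+o(1)}$. In Section~\ref{sec:counter} we show that an excluded
projection alone still allows a polynomial gap.

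\section{Preliminaries}
\label{sec:prel}

A classifier is a function $\kappa:\{0,1\}^n\to\{0,1\}$, and $\overline\kappa$ is
its complement. A \emph{term} is a consistent set of literals, and an
\emph{implicant} of $\kappa$ is a term that forces the value $1$. For an integer
$k\ge1$, the classifier is $k$-AXp-interpretable if and only if every input
satisfies an implicant of $\kappa$ or of $\overline\kappa$ of size at most
$k$~\cite[Proposition~1]{CBC}. This property passes to \emph{restrictions}, which
are obtained by fixing some features. We write $\dt(\kappa)$ for the least depth
of a decision tree that computes $\kappa$. A \emph{$p$-random} subset of a set
contains each element independently with probability $p$.

\begin{definition}
A function $g:\{0,1\}^r\to\{0,1\}$ is a \emph{projection} of $\kappa$ if
$g(y)=\kappa(\ell_1(y),\ldots,\ell_n(y))$, where each $\ell_i$ is a constant or a
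literal over $y_1,\ldots,y_r$. Otherwise $\kappa$ \emph{excludes} $g$. A family of
classifiers is \emph{closed} if it contains all projections of its members, and
\emph{proper} if it omits some boolean function.
\end{definition}

Projections compose. Hence, if $\kappa$ excludes $g$, so does every projection of
$\kappa$, and in particular every restriction. We write $\vc_\kappa(t)$ for the
VC-dimension of the projections of $\kappa$ on $t$ variables. This is the largest
number of points of $\{0,1\}^t$ on which they realise all labellings.

\begin{example}
\label{ex:families}
The following families are closed and have VC-dimension polynomial in the number
of features, so they are proper: signs of polynomials of a fixed degree, weighted
votes of any number of trees of a fixed depth, and networks with a fixed number of
linear threshold units.
\end{example}

\begin{example}
\label{ex:tribes}
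The disjunction of $k$ disjoint terms, each made of $k$ positive literals, is a
monotone nested $k$-DNF that requires depth $k^2$~\cite[Example~4]{CBC}. Its
projections are DNFs with at most $k$ terms. It therefore excludes the parity of
$r$ variables whenever $k<2^{r-1}$.
\end{example}

\section{Frequent features imply shallow trees}
\label{sec:load}

All our upper bounds use the same tree. It is guided by the following quantity.

\begin{definition}
For a non-constant $k$-AXp-interpretable classifier $\kappa$, let
$\load_k(\kappa)$ be the least $\lambda$ for which there is a random implicant of
$\kappa$, of size at most $k$, that mentions each feature with probability at most
$\lambda$.
\end{definition}

The next proof adapts the linear programming strategy of Cicalese and
Laber~\cite{CL} for evaluating functions with priced variables.

\begin{lemma}
\label{lem:tree}
Let $\kappa$ be $k$-AXp-interpretable and let $\lambda>0$. If
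$\dt(\kappa)>2k/\lambda$, then $\kappa$ has a non-constant restriction $\kappa'$
with $\load_k(\kappa')<\lambda$ and $\load_k(\overline{\kappa'})<\lambda$.
\end{lemma}

\begin{proof}
Suppose that there is no such restriction. We build a tree in rounds, keeping for
each feature a charge that starts at $0$.

As long as the current restriction is non-constant, the implicants of one of the
two classes have load at least $\lambda$. We assign the round to that class. By
the minimax theorem, there is a probability vector $w$ on the unqueried features
that gives weight at least $\lambda$ to every implicant of that class of size at
most $k$. Add $\theta w$ to the charges, where $\theta$ is the least value that
brings an unqueried feature to charge $1$. Then query all the features that have
reached $1$.

On a given branch, let $\Theta_b$ be the sum of $\theta$ over the rounds of class
$b$. The number of queries is at most the total charge $\Theta_0+\Theta_1$. At the
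start of the last round of class $b$, some input of class $b$ agrees with the
answers. Take an implicant for that input in the original classifier, of size at
most $k$. In every round of class $b$, its unqueried part was an implicant of that
class in the current restriction. Its features have therefore received total
charge at least $\lambda\Theta_b$. No charge exceeds $1$, so
$\Theta_b\le k/\lambda$, and the depth is at most $2k/\lambda$.
\end{proof}

\section{Monotone classifiers}
\label{sec:mono}

In this section we identify an input with its set of true features. A set $W$ is
\emph{winning} if $\kappa(W)=1$, and $\kappa$ is monotone if supersets of winning
sets are winning. We write $\kappa^Z$ for the projection
$W\mapsto\kappa(W\cup Z)$.

The classifier of Example~\ref{ex:tribes} has many disjoint winning sets, yet for
large $k$ a random set rarely wins. A fixed excluded projection rules this out.

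\begin{lemma}
\label{lem:disjoint}
Let $\kappa$ be monotone and exclude a function $g$ of $r\ge2$ variables. Let
$a\ge1$ be an integer. If there is a list of $2^{5r^2a}$ pairwise disjoint winning
sets, then a $2^{-a}$-random set is winning with probability at least $1-2^{-a}$.
\end{lemma}

\begin{proof}
Put $T=2^r$ and $p_j=(1-1/r)^j$. We show by induction on $j$ that a $p_j$-random
subset of the union of any $T^{4j}$ disjoint winning sets is winning with
probability at least $1-1/(2T)$. This is clear for $j=0$.

Given $T^{4(j+1)}$ disjoint winning sets, divide them into $T^3$ batches, each made
of $T$ groups of $T^{4j}$ sets. Consider one batch, and index the unions of its
groups as $U_y$ for $y\in\{0,1\}^r$. We form a random projection by treating the
features independently. A feature of $U_y$ with $g(y)=1$ is replaced, with
probability $p_j$, by a uniformly chosen one of the $r$ literals that are true at
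$y$. In every other case the feature is replaced by $0$.

At a point $y$ with $g(y)=1$, the true features include a $p_j$-random subset of
$U_y$. By induction and a union bound, the projection equals $1$ at all these
points with probability at least $1/2$. But it is never equal to $g$. Hence there
is a point $z$ with $g(z)=0$ at which it equals $1$ with probability at least
$1/(2T)$.

For $y\ne z$, at least one literal that is true at $y$ is false at $z$. So at $z$
the features of the batch are true independently, each with probability at most
$p_{j+1}$, and all other features are false. By monotonicity, a $p_{j+1}$-random
subset of the batch is winning with probability at least $1/(2T)$. The batches are
disjoint, so they all fail with probability at most $e^{-T^2/2}\le1/(2T)$. This
completes the induction.

Now take $j=ra$, so that $p_j\le2^{-a}$. Since $aT^{4j}\le2^{5r^2a}$, we can apply
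the claim to $a$ disjoint collections. They all fail with probability at most
$2^{-a}$.
\end{proof}

Small load does not by itself provide disjoint sets, as the lines of a projective
plane show. We deal with overlaps by exposing a random set in several rounds, an
idea familiar from work on sunflowers and thresholds~\cite{ALWZ,PP}. Let
$\mu(\kappa)$ be the least $\lambda$ for which some random winning set contains
each feature with probability at most $\lambda$. If there is no winning set, put
$\mu(\kappa)=\infty$.

\begin{lemma}
\label{lem:fractional}
Let $\kappa$ be monotone and exclude a function of $r\ge2$ variables. If
$\mu(\kappa)\le2^{-72r^2}$, then a $1/2$-random set is winning with probability at
least $15/16$.
\end{lemma}

\begin{proof}
Put $\lambda_a=2^{-12r^2a}$. We first prove the following claim for every integer
$a\ge6$: if $\mu(\kappa)\le\lambda_a$ and $X$ is $2^{-a}$-random, then
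$\mu(\kappa^X)\le\lambda_{a+1}$ with probability at least $1-2^{1-a}$.

Draw $N=2^{5r^2a}$ independent winning sets $W_1,\ldots,W_N$ from a distribution
that attains $\mu(\kappa)$. Let $Z$ be the set of features that lie in at least two
of them. Every feature $v$ satisfies
\[
\Pr[v\in Z]\le\tfrac12N^2\lambda_a^2=\tfrac12\,2^{-14r^2a}\le\tfrac12\lambda_{a+1}.
\]
The sets $W_i\setminus Z$ are pairwise disjoint and winning for $\kappa^Z$. By
Lemma~\ref{lem:disjoint}, for every outcome $Z$ we have
$\Pr_X[\kappa(Z\cup X)=0]\le2^{-a}$. By Markov's inequality, with probability at
least $1-2^{1-a}$ the set $X$ satisfies $\Pr_Z[\kappa(Z\cup X)=1]\ge1/2$. For such
an $X$, condition $Z$ on this event. We obtain a random winning set of $\kappa^X$
that contains each feature with probability at most $\lambda_{a+1}$. This proves
the claim.

The classifier $\kappa^X$ is again monotone and excludes the same function. We can
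therefore apply the claim for $a=6,7,\ldots$ with independent random sets,
stopping once $\lambda_{a+1}<1/n$. The union $Y$ of these sets is $p$-random for
some $p\le\sum_{a\ge6}2^{-a}=1/32$. Except with probability
$\sum_{a\ge6}2^{1-a}=1/16$, we have $\mu(\kappa^Y)<1/n$.

A random set that is never empty contains some feature with probability at least
$1/n$. So in this case the empty set is winning for $\kappa^Y$, which means that
$Y$ is winning for $\kappa$. Monotonicity lets us raise $p$ to $1/2$.
\end{proof}

\begin{theorem}
\label{thm:mono}
If $\kappa$ is monotone, $k$-AXp-interpretable, and excludes a function of $r\ge2$
variables, then $\dt(\kappa)\le2^{72r^2+1}\,k$.
\end{theorem}

\begin{proof}
Let $g$ be the excluded function and let $\lambda=2^{-72r^2}$. If the bound fails,
take the restriction $\kappa'$ given by Lemma~\ref{lem:tree}. Define its dual by
$\kappa^*(W)=1-\kappa'(W^c)$, where $W^c$ is the complement of $W$. Both
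classifiers are monotone. The first excludes $g$ and the second excludes
$\overline g$.

The features of an implicant of $\kappa'$ form a winning set of $\kappa'$. The
features of an implicant of $\overline{\kappa'}$ form a winning set of $\kappa^*$.
Thus $\mu(\kappa')<\lambda$ and $\mu(\kappa^*)<\lambda$. By
Lemma~\ref{lem:fractional}, a $1/2$-random set $X$ satisfies both $\kappa'(X)=1$
and $\kappa^*(X^c)=1$ with probability at least $7/8$. The second equality says
that $\kappa'(X)=0$, a contradiction.
\end{proof}

Read in the other direction, the theorem says that a monotone
$k$-AXp-interpretable classifier with $\dt(\kappa)\ge Mk$, for large $M$, has every
function of $\Omega(\sqrt{\log M})$ variables as a projection. The factor
$2^{72r^2+1}$ cannot be reduced below $2^{r-1}-1$, by Example~\ref{ex:tribes}. The
theorem also holds for \emph{unate} classifiers, which become monotone after some
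features are negated.

\section{Arbitrary classifiers}
\label{sec:general}

Without monotonicity, implicants of the same class may conflict with each other.
With a larger gap between depth and explanation size, we can still choose them so
that each feature is used only a few times.

\begin{theorem}
\label{thm:general}
Let $\kappa$ be $k$-AXp-interpretable.
\begin{enumerate}
\item[(a)] If $\kappa$ excludes a function of $r$ variables, then
$\dt(\kappa)\le4(2^rk)^{3/2}$.
\item[(b)] If $m,s\ge2$ are integers and
$\vc_\kappa(\lceil s2^s\ln(2m)\rceil)<m$, then $\dt(\kappa)\le4(mk)^{1+1/s}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), put $m=2^r$ and $s=2$. In both cases let $\lambda=(mk)^{-1/s}/(2m)$, so
that the stated bound is $2k/\lambda$. Suppose that it fails, and take $\kappa'$
from Lemma~\ref{lem:tree}.

Draw $m$ independent pairs $(A_i^0,A_i^1)$ of implicants of $\overline{\kappa'}$
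and $\kappa'$ from distributions that attain the loads. Let $p_v$ be the
probability that a pair mentions the feature $v$. Then $p_v\le2\lambda$ and
$\sum_vp_v\le2k$. The expected number of features mentioned by more than $s$ pairs
is at most
\[
\binom m{s+1}\sum_vp_v^{s+1}\le\frac{m^{s+1}}{(s+1)!}\,2k(2\lambda)^s
=\frac2{(s+1)!}<1.
\]
Fix pairs for which there is no such feature.

(a) Index the pairs by $y\in\{0,1\}^r$, and let $g$ be any function of $r$
variables. We want $A_y^{g(y)}$ to be satisfied at each point $y$. This prescribes
the value of each feature at no more than two points, and some constant or literal
meets these requirements. Hence $g$ is a projection of $\kappa$, a contradiction.

(b) Let $t=\lceil s2^s\ln(2m)\rceil$. There are points $y^1,\ldots,y^m$ of
$\{0,1\}^t$ such that every pattern of values on at most $s$ of them appears in
some coordinate. Indeed, as in~\cite{KS}, random points fail with probability at
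most $(2m)^s(1-2^{-s})^t<1$. Given labels $b_1,\ldots,b_m$, we want $A_i^{b_i}$ to
be satisfied at $y^i$. Each feature is prescribed at no more than $s$ points, so it
can be replaced by a suitable coordinate. All labellings are thus realised,
contradicting $\vc_\kappa(t)<m$.
\end{proof}

\begin{corollary}
\label{cor:families}
Let $\mathcal M$ be a proper closed family, and let $\kappa\in\mathcal M$ be
$k$-AXp-interpretable. Write $d(t)$ for the VC-dimension of the members of
$\mathcal M$ on $t$ features. The following bounds hold uniformly over
$\mathcal M$.
\begin{enumerate}
\item If $\kappa$ is unate, then $\dt(\kappa)=O(k)$.
\item In all cases, $\dt(\kappa)=O(k^{3/2})$.
\item If $d(t)\le2^{o(t)}$, then $\dt(\kappa)\le k^{1+o(1)}$.
\item If $d(t)\le t^{O(1)}$, then $\dt(\kappa)\le k\,2^{O(\sqrt{\log k})}$.
\end{enumerate}
\end{corollary}

\begin{proof}
All members of $\mathcal M$ exclude a common function, which we may pad with dummy
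variables so that $r\ge2$. This gives the first two statements.

For the others we use Theorem~\ref{thm:general}(b) and $\vc_\kappa(t)\le d(t)$. If
$d(t)\le2^{o(t)}$, then for each fixed $s$ its hypothesis holds for some constant
$m$. Hence $\dt(\kappa)=O(k^{1+1/s})$ for every $s$. If $d(t)\le t^{O(1)}$, the
hypothesis holds with $m=2^{cs}$ for a large constant $c$, and we take
$s=2+\lceil\sqrt{\log k}\rceil$.
\end{proof}

In particular, the first and last bounds apply to each family of
Example~\ref{ex:families}.

\section{A proper family with a polynomial advantage}
\label{sec:counter}

We now show that the near-linear bounds fail for some proper closed family. We use
three known results. A DNF is \emph{unambiguous} if any two of its terms conflict.

\begin{enumerate}
\item[(F1)] For infinitely many $h$ there is an unambiguous $h$-DNF on
$n=h^{O(1)}$ variables with a negative input all of whose AXps have size at least
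$h^{2-o(1)}$. This is due to Balodis et al.~\cite{BBGJK} and was sharpened by
Pabbaraju~\cite{Pab}.
\item[(F2)] There is a constant $C\ge1$ with the following property. Let $\Gamma$
be a family of triples, and suppose that an $\eta$-random set contains a member of
$\Gamma$ with probability at most $1/2$. Then there is a family $\mathcal G$ with
$\sum_{S\in\mathcal G}(\eta/C)^{|S|}\le1/2$ such that every member of $\Gamma$
contains a member of $\mathcal G$. This is a special case of the theorem of Park
and Pham~\cite{PP}.
\item[(F3)] There is an $r_0$ such that, in every colouring of the two-element
subsets of $\F^{r_0}$ with $32$ colours, the six pairs of some affine plane have
the same colour~\cite{GLR}.
\end{enumerate}

The positive inputs of our classifier will form a union of affine subspaces over
$\F$. Parity checks will prevent these subspaces from meeting an affine plane in a
certain way. We first find a function for which this cannot be prevented.

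\begin{lemma}
\label{lem:g}
There is a function $g:\F^t\to\{0,1\}$ with the following property. Suppose that
$g^{-1}(1)=\bigcup_{a\in I}L_a$, where each $L_a$ is empty or an affine subspace.
Let $\to_1,\ldots,\to_5$ be relations on $I$ such that $a\to_ca'$ or $a'\to_ca$ for
all $c$ and all $a\ne a'$. Then there are $a_0,\ldots,a_3\in I$, points
$y_j\in L_{a_j}$ and distinct $c_1,c_2,c_3$ such that
\[
y_0+y_1+y_2+y_3=0\quad\text{and}\quad a_0\to_{c_j}a_j\quad(j=1,2,3).
\]
\end{lemma}

\begin{proof}
Take $t$ large. Choose $g$ and an affine map $\psi:\F^{r_0}\to\F^t$ uniformly and
independently. The set $g^{-1}(1)$ contains an affine subspace of dimension
$\lceil2\log_2t\rceil$ with probability at most $2^{O(t\log t)-t^2}=o(1)$. Also,
$g\circ\psi\equiv1$ with probability at least $\gamma=2^{-2^{r_0}}$. So we can fix
$g$ such that every affine subspace in $g^{-1}(1)$ has fewer than $t^2$ points and
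$\Pr_\psi[g\circ\psi\equiv1]\ge\gamma/2$.

Given the sets $L_a$, assign to each point of $g^{-1}(1)$ the index of one that
contains it. The images under $\psi$ of two distinct points are independent and
uniform. Hence some two points receive the same index with probability at most
$4^{r_0}t^22^{-t}<\gamma/2$. Fix $\psi$ with $g\circ\psi\equiv1$ for which the
indices $a(u)$ of the points $\psi(u)$ are all distinct.

Order $\F^{r_0}$ linearly, and colour a pair $u<u'$ by the set of $c$ with
$a(u)\to_ca(u')$. Take the plane given by (F3). For each $c$, either its least
point or its greatest point has an index related by $\to_c$ to the other three.
One of these two points serves for three values of $c$. Finally, the four images
of the plane sum to zero because $\psi$ is affine.
\end{proof}

For a term $\tau$, let $Z(\tau)$ and $P(\tau)$ be the sets of variables that it
sets to $1$ and to $0$, respectively. Let $V$ be the union of five disjoint copies
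$V_1,\ldots,V_5$ of a set of $n$ variables. For a tuple
$\vec\tau=(\tau_1,\ldots,\tau_5)$, we place $\tau_c$ on $V_c$ and write
$Z(\vec\tau),P(\vec\tau)\subseteq V$ for the corresponding unions. From now on, a
\emph{triple} consists of elements of three different copies.

\begin{lemma}
\label{lem:terms}
For infinitely many $h$ there is a set $\mathcal S$ of $N$ pairwise conflicting
terms of size at most $h$ on $n=h^{O(1)}$ variables, where
$2^{h^{0.9}}\le N\le2^h$, with the following property. Put $\eta=h^{-1.2}$, and let
$\Gamma$ be a family of triples such that an $\eta$-random subset of $V$ contains
one of them with probability at most $1/2$. Then for at least $N^{4.95}/32$ tuples
$\vec\tau\in\mathcal S^5$, the set $Z(\vec\tau)$ contains no member of $\Gamma$.
\end{lemma}

\begin{proof}
Take the DNF of (F1) with $h$ large, and negate variables so that the distinguished
input is all-zero. There are at most $2^h$ terms, since they define disjoint
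subcubes. Each $Z(\tau)$ is non-empty, and a set that meets all of them has size at
least $h^{1.95}$. For a set $\mathcal S$ of terms, let $\mathcal S_Q$ consist of
those with $Z(\tau)\cap Q=\emptyset$. Put $q=\lfloor h^{1.9}\rfloor$ and
$\varphi=h/q$.

\emph{Step 1: the choice of $\mathcal S$.} Among any $N$ pairwise conflicting
terms, there is a $\tau$ such that $P(\tau)$ meets $Z(\tau')$ for at least half of
the other terms $\tau'$. Selecting all variables of $\tau$ and repeating, we meet
all $N$ sets $Z(\tau')$ with at most $h(1+\log_2N)$ variables. Consequently, every
set of at most $h^{1.95}/2$ variables is disjoint from $Z(\tau)$ for at least
$2^{h^{0.9}}$ terms of the DNF.

Start with all the terms. While some $Q$ with $|Q|\le2q$ satisfies
$|\mathcal S_Q|<|\mathcal S|^{0.99}$, replace $\mathcal S$ by $\mathcal S_Q$. After
$\lceil100\ln h\rceil$ replacements at most two terms would remain, although only
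$O(q\log h)$ variables would have been used. The process therefore stops earlier.
It leaves $N\ge2^{h^{0.9}}$ terms, with
\begin{equation}
\label{eq:dense}
|\mathcal S_Q|\ge N^{0.99}\qquad\text{whenever }|Q|\le2q.
\end{equation}

\emph{Step 2: removing frequent variables.} Any set of at most $q$ variables
extends to a set $Q$ of at most $2q$ variables such that no variable lies in
$Z(\tau)$ for more than a fraction $\varphi$ of the terms of $\mathcal S_Q$. To see
this, add offending variables one at a time. After $q$ additions at most
$2^he^{-h}<1$ terms would remain, contrary to~\eqref{eq:dense}.

\emph{Step 3: avoiding $\Gamma$.} Take $\mathcal G$ from (F2). Its members are
non-empty, and we may assume that each is a subset of a triple. Give $\mathcal G$
the weight $\sum_{S\in\mathcal G}\varphi^{|S|-1}$. Since $\varphi\ge\eta/C$, this
weight is at most $\varphi^2(C/\eta)^3=O(h^{1.8})$, which is less than $q/16$.

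We choose $\tau_1,\ldots,\tau_5$ in turn, updating $\mathcal G$ so that its weight
at most doubles each time. At stage $c$ it thus has at most $q$ singletons. Extend
those that lie in $V_c$ to a set $Q$ as in Step~2, and choose $\tau_c$ uniformly in
$\mathcal S_Q$. For each $S\in\mathcal G$ with an element $u\in V_c$, replace $S$
by $S\setminus\{u\}$ if $u\in Z(\tau_c)$, and delete $S$ otherwise.

No member becomes empty. A member that meets $V_c$ is kept with probability at most
$\varphi$, and its weight is then divided by $\varphi$. The expected weight does
not increase, so at least half of the choices at most double it.
By~\eqref{eq:dense}, we obtain at least $(N^{0.99}/2)^5$ tuples. For each of them,
every original member of $\mathcal G$ is eventually deleted, and so is not
contained in $Z(\vec\tau)$.
\end{proof}

To make negative decisions easy to explain, we let the input name the only subspace
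to which it could belong. This device follows the pointer functions of~\cite{GPW}
and the cheat sheets of~\cite{ABK}.

\begin{theorem}
\label{thm:counter}
There are a boolean function $g$ and a constant $\delta>0$ such that, for
infinitely many $k$, some $k$-AXp-interpretable classifier $\kappa$ excludes $g$
and satisfies $\dt(\kappa)\ge k^{1+\delta}$.
\end{theorem}

\begin{proof}
Take $g$ from Lemma~\ref{lem:g} and $h,n,\eta,\mathcal S,N$ from
Lemma~\ref{lem:terms}, with $h$ large. We first build a function $f$ whose features
are \emph{cells}, each holding $b=(5n)^3+h+1$ bits. A query reveals a whole cell.

\emph{The cells.} Let $E=h(5n)^3$. Choose sets $R_1,\ldots,R_E\subseteq V$ with the
following property. For every family of singletons and triples, the fraction of the
$R_l$ that contain a member of the family is within $h^{-0.2}$ of the probability
that an $\eta$-random set does. There are at most $2^{(5n)^3}$ families, so
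independent $\eta$-random sets work with positive probability by Hoeffding's
inequality. Put
\[
K=\lceil6h^{-0.2}E\rceil,\qquad M=\lfloor h^{0.2}/100\rfloor.
\]
Then $M\le K$ and $MK\le E/4$. Any set of at most $5h$ elements of $V$ meets at
most $K$ of the sets $R_l$.

There are $E$ \emph{check cells}. Cell $l$ holds a bit $x_{l,e}$ for each triple
$e\subseteq R_l$, and we define, modulo $2$,
\[
\chi_e=\sum_{l\,:\,e\subseteq R_l}x_{l,e}.
\]
There are also $M$ rows of $K$ \emph{grid cells}. Each of these holds a flag bit
and a vector of $\F^h$. The \emph{name} of a row is the sum of its vectors. Unused
bits are ignored.

\emph{The indices.} Let $Q$ be a set of at most $E/4$ check cells. Call a triple
$e$ \emph{exposed} if every cell $l$ with $e\subseteq R_l$ belongs to $Q$. An
$\eta$-random set contains an exposed triple with probability at most
$1/4+h^{-0.2}\le1/2$. By Lemma~\ref{lem:terms}, at least $N^{4.95}/32$ tuples
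$\vec\tau$ are \emph{$Q$-free}, meaning that $Z(\vec\tau)$ contains no exposed
triple.

A \emph{position} consists of a row together with one marked cell in every other
row. There are $2^{O(h^{0.2}\log h)}$ positions. Take a set $I\subseteq\F^h$ of
$\lceil N^{0.1}\rceil$ indices. Give each $a\in I$ a position and a tuple
$\vec\tau^{\,a}\in\mathcal S^5$, uniformly and independently. With positive
probability both of the following hold.
\begin{enumerate}
\item[(i)] For all $a\ne a'$ and all $c$, we have $\tau^a_c\ne\tau^{a'}_c$.
\item[(ii)] For every position and every $Q$ as above, some index has that position
and a $Q$-free tuple.
\end{enumerate}
Indeed, (i) fails with probability $O(N^{-0.8})$. For a given position and a given
$Q$, each index succeeds with probability at least $N^{-0.06}$, because
$N\ge2^{h^{0.9}}$. So (ii) fails with probability at most
$2^{h^{O(1)}}\exp(-N^{0.04})=o(1)$. Fix such a choice.

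\emph{The function.} For $a\in I$, let $L_a$ be the set of inputs such that:
\begin{itemize}
\item the row of $a$ has all flags equal to $1$ and has name $a$;
\item the marked cells of $a$ have flag $0$;
\item $\chi_e=1$ for every triple $e\subseteq Z(\vec\tau^{\,a})$;
\item $\chi_e=0$ for every triple $e$ that meets $P(\vec\tau^{\,a})$.
\end{itemize}
These conditions are affine, and they involve at most $K$ check cells. Let $f$ be
the indicator function of $\bigcup_aL_a$.

\emph{Explanations are short.} If every row has a zero flag, then $M$ cells force
$f=0$. Otherwise take a row whose flags all equal $1$. Its $K$ cells rule out every
index whose row is different, and its name leaves at most one candidate $a$.
Membership in $L_a$ is determined by at most $M+K$ further cells. So every decision
is forced by at most $3K$ cells.

\emph{Trees are deep.} An adversary answers $0$ for all bits except the flags. It
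sets each flag to $1$, unless the cell is the last unqueried one in its row.
Suppose that fewer than $MK$ cells have been queried. Every row has a zero flag or
an unqueried cell, so the answers extend to a negative input.

They also extend to a positive input. Some row has an unqueried cell. Form a
position from this row by marking, in every other row, a cell that is unqueried or
has flag $0$. Let $Q$ be the set of queried check cells, and take $a$ from (ii). We
can complete the grid to meet the first two conditions of $L_a$. For each triple
$e\subseteq Z(\vec\tau^{\,a})$, set $x_{l,e}=1$ in exactly one unqueried cell $l$
with $e\subseteq R_l$. Set all other check bits to $0$. This input lies in $L_a$.
Hence every tree for $f$ has depth at least $MK$.

\emph{Boolean features.} We encode cells by the coset coding of~\cite{OW}. Choose a
$b\times4b$ matrix $H$ over $\F$ in which every non-empty sum of rows has more than
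$b/2$ ones. A random matrix fails with probability at most $2^be^{-9b/8}<1$. The
map $z\mapsto Hz$ remains onto when any $\lfloor b/2\rfloor$ coordinates of $z$ are
fixed. Obtain $\kappa$ from $f$ by replacing each cell by $Hz$, where $z$ is a
block of $4b$ new boolean features. Then $\kappa$ is $k$-AXp-interpretable for
$k=12Kb$.

A tree for $\kappa$ yields a tree for $f$ as follows. Answer $0$ to the first
$\lfloor b/2\rfloor$ queries in each block. At the next query in that block, read
the cell and fix a preimage that agrees with the earlier answers. Each cell read
accounts for more than $b/2$ queries, so
\[
\dt(\kappa)\ge MKb/2=Mk/24.
\]
Since $M=\Omega(h^{0.2})$ and $h\le k\le h^{O(1)}$, this is at least $k^{1+\delta}$
for a constant $\delta>0$.

\emph{The function $g$ is excluded.} Constants and literals are affine over $\F$.
If $g$ were a projection of $\kappa$, we would therefore have $g=f\circ\pi$ for an
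affine map $\pi$. The sets $\pi^{-1}(L_a)$ are empty or affine, and their union is
$g^{-1}(1)$. Write $a\to_ca'$ if $Z(\tau^a_c)$ meets $P(\tau^{a'}_c)$. By (i), the
terms $\tau^a_c$ and $\tau^{a'}_c$ conflict whenever $a\ne a'$, so
Lemma~\ref{lem:g} applies.

With the notation of that lemma, choose $u_j\in V_{c_j}$ in
$Z(\vec\tau^{\,a_0})\cap P(\vec\tau^{\,a_j})$ for $j=1,2,3$. For the triple
$e=\{u_1,u_2,u_3\}$, the affine function $\chi_e\circ\pi$ equals $1$ at $y_0$ and
$0$ at $y_1,y_2,y_3$. This is impossible, because the four points sum to zero.
\end{proof}

The classifiers that exclude $g$ form a proper closed family. Thus the additional
hypotheses in the first, third and fourth statements of
Corollary~\ref{cor:families} cannot be removed.

\section{Conclusion and future work}

In a proper family closed under projections, decision trees match the explanation
size of the monotone members up to a constant factor. They match that of all
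members up to a factor $k^{o(1)}$ when the VC-dimension is subexponential. A closed
family with a polynomial advantage over trees must therefore be very expressive. It
need not contain every function, as our construction shows, but it must do so if
the advantage is quadratic or is achieved by monotone classifiers.

Two quantitative questions remain. The best factor in Theorem~\ref{thm:mono} lies
between $2^{\Omega(r)}$ and $2^{O(r^2)}$, and our constant is far too large for
practical use. For arbitrary classifiers with a fixed excluded projection, the
supremum of the achievable exponents of $k$ is greater than $1$ and at most $3/2$.
We do not know its value.

\end{document}
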